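\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}

\DeclareMathOperator{\Dim}{Dim}
\newcommand{\mh}{\mathrm{MH}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}

\newcommand{\dimFS}[1]{\dim_{\textup{FS}}^{#1}}
\newcommand{\DimFS}[1]{\Dim_{\textup{FS}}^{#1}}
\newcommand{\rhoFS}[1]{\rho_{\textup{FS}}^{#1}}
\newcommand{\RFS}[1]{R_{\textup{FS}}^{#1}}

\title{A Short Proof of the Multihead Finite-State Compression Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

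\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of N.~Lutz (2025) on finite-state machines with $h$ oblivious, one-way heads. The theorem says that, for every $h\geq 1$ and every infinite sequence over a finite, non-unary alphabet, the $h$-head finite-state predimension and strong predimension equal the infima of the lower and upper compression ratios, respectively, of information-lossless $h$-head compressors. Both directions of our proof use one machine, which tabulates the states that a given machine would reach on all short continuations of its input. A single sum over this table turns a compressor into a gambler, with no division of the input into blocks, and a Shannon code turns a gambler into a compressor. The only outside result used is Kraft's theorem on the existence of prefix codes.
\end{abstract}

\section{Introduction}

We give a simpler proof that multihead finite-state predimension is characterized by information-lossless compression.

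The finite-state dimension of a sequence, defined by Dai, Lathrop, J.~Lutz, and Mayordomo~\cite{FSD}, measures how quickly a finite automaton can make money by betting on its symbols. Those authors showed that it is also the optimal ratio for information-lossless finite-state compression; an earlier link between finite-state gambling and compressibility is due to Feder~\cite{Feder}. Athreya, Hitchcock, J.~Lutz, and Mayordomo~\cite{AHLM} proved the corresponding statement for strong dimension.

Huang, Li, J.~Lutz, and N.~Lutz~\cite{MFSD} gave the gambler $h-1$ additional heads, which reread the sequence from left to right on a schedule that does not depend on the data. This yields the $h$-head predimension $\dimFS{(h)}$ and strong predimension $\DimFS{(h)}$. N.~Lutz~\cite{MFSC} then defined compressors with the same access to their input, along with optimal lower and upper compression ratios $\rhoFS{(h)}$ and $\RFS{(h)}$, and proved that
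\[\dimFS{(h)}(S)=\rhoFS{(h)}(S)\qquad\text{and}\qquad\DimFS{(h)}(S)=\RFS{(h)}(S)\]
for every $h\in\Z^+$ and every sequence $S$ over a finite, non-unary alphabet. We recall the definitions in Sections~\ref{sec:compressors} and~\ref{sec:gamblers}, give the two conversions in Sections~\ref{sec:c2g} and~\ref{sec:g2c}, and deduce both equalities, in this same generality, in Section~\ref{sec:main}.

The proof in~\cite{MFSC} is the only earlier one that we know. We keep its central idea, which is to run the trailing heads $k$ steps ahead of schedule, and we simplify the argument in two main ways.

First, we isolate all reasoning about heads in one construction. After reading $x$, the constructed machine holds a table of the states that the original machine would reach on the strings $xw$ with $|w|\leq k$. Its trailing heads run ahead only as far as the leading head, and any symbol beyond that point is taken from $w$. The table is then correct from the first step and for every head schedule. This removes the need for the estimates on head speeds, the separate treatment of heads of speed one, and the setup phase on short inputs that appear in~\cite{MFSC}.

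Second, our gambler does not work in blocks. Given a compressor $C$, a rational $\theta$ slightly less than 1, and a large $k$, it bets on the symbol $a$ after reading $x$ in proportion to $W(xa)$, where
\[W(x)=\sum_{|w|<k}\theta^{|xw|}2^{-|C(xw)|}.\]
Losslessness gives $\sum_a W(xa)\leq W(x)$, and the bound on the gambler's capital follows by telescoping. This replaces the successive estimates within a block, across blocks, and on a final partial block in Lemmas~4.3--4.6 of~\cite{MFSC}. In the other direction we use a block code, as in~\cite{FSD,MFSC}. Mixing each block distribution with the uniform one lets us skip their reduction to non-vanishing gamblers.

The remaining ingredients are familiar. The counting step in Lemma~\ref{lem:gambler} is a form of the generalized Kraft inequality of Ziv and Lempel~\cite{LZ78}, also used in~\cite{FSD,MFSC}. Summing $k$ discounted iterates to turn a $k$-step inequality into a one-step inequality is the standard construction of an adapted norm in dynamics (compare~\cite{Mather}). Merhav~\cite{Merhav} has derived one-step Kraft inequalities for finite-state encoders by spectral methods, and our $W$, once normalized, plays the role of his sub-invariant vectors. Bounded lookahead also appears in finite-state dimension relative to a separate oracle sequence~\cite{NPS,Shen}. Cruz, Glashausser, Li, and N.~Lutz~\cite[Lemma~3.3]{Adaptive} let simulated trailing heads read from a hypothetical continuation in a Kolmogorov complexity argument. Their heads may move in a data-dependent way, and we make no claim about that model.

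\section{Multihead Finite-State Compressors}\label{sec:compressors}

The definitions in this section are those of~\cite{MFSC}. We give a separate name to the part that compressors and gamblers have in common.

\begin{notation}
Fix a finite alphabet $\Sigma$ with $|\Sigma|\geq 2$. Strings and sequences are indexed from 0, $x[0:n]$ is the prefix of $x$ of length $n$, and $\lambda$ is the empty string. The sets of strings of length less than $k$ and at most $k$ are $\Sigma^{<k}$ and $\Sigma^{\leq k}$. We write $\log$ for $\log_2$, with $-\log 0=\infty$.
\end{notation}

\begin{definition}
For $h\in\Z^+$, an \emph{$h$-head machine} $M$ consists of finite sets $T$ and $Q$, initial states $t_0\in T$ and $q_0\in Q$, and functions
\[\delta_T:T\to T,\qquad\delta_Q:Q\times\Sigma^h\to Q,\qquad\mu=(\mu_1,\ldots,\mu_{h-1}):T\to\{0,1\}^{h-1}.\]
At time $n$, the \emph{$T$-state} is $t_n=\delta_T^n(t_0)$, the \emph{leading head} is at position $n$, and \emph{trailing head} $i\in\{1,\ldots,h-1\}$ is at position
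\[\pi_i(n)=\sum_{j<n}\mu_i(t_j)\leq n.\]
The \emph{$Q$-state} $q(y)$ reached on a string $y$ is given by $q(\lambda)=q_0$ and, when $|y|=n+1$, by
\begin{equation}\label{eq:run}
q(y)=\delta_Q\big(q(y[0:n]),\,(y[\pi_1(n)],\ldots,y[\pi_{h-1}(n)],y[n])\big).
\end{equation}
\end{definition}

\begin{definition}
An \emph{$h$-head finite-state compressor ($h$-FSC)} is a pair $C=(M,\nu)$, where $M$ is an $h$-head machine and $\nu:Q\times\Sigma\to\{0,1\}^*$. Its output is given by $C(\lambda)=\lambda$ and $C(xa)=C(x)\nu(q(x),a)$. It is \emph{information-lossless} if $x\mapsto(C(x),t_{|x|},q(x))$ is injective on $\Sigma^*$.
\end{definition}

\begin{definition}\label{def:ratios}
For $h\in\Z^+$ and $S\in\Sigma^\omega$,
\[\rhoFS{(h)}(S)=\inf_C\liminf_{n\to\infty}\frac{|C(S[0:n])|}{n\log|\Sigma|}\qquad\text{and}\qquad\RFS{(h)}(S)=\inf_C\limsup_{n\to\infty}\frac{|C(S[0:n])|}{n\log|\Sigma|},\]
where $C$ ranges over the information-lossless $h$-FSCs. The infima of these quantities over $h$ are $\rhoFS{\mh}(S)$ and $\RFS{\mh}(S)$.
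\end{definition}

\section{Multihead Finite-State Gamblers and Dimensions}\label{sec:gamblers}

The next two definitions come from~\cite{MFSD}. Let $\Delta_\Q(\Sigma)$ be the set of probability distributions on $\Sigma$ with rational values.

\begin{definition}
An \emph{$h$-head finite-state gambler ($h$-FSG)} is a triple $G=(M,\beta,c_0)$, where $M$ is an $h$-head machine, $\beta:Q\to\Delta_\Q(\Sigma)$ is the \emph{betting function}, and $c_0>0$ is the \emph{initial capital}. Its \emph{martingale} is given by $d_G(\lambda)=c_0$ and
\[d_G(xa)=|\Sigma|\,d_G(x)\,\beta(q(x))(a).\]
For $s>0$, its \emph{$s$-gale} is $d_G^{(s)}(x)=|\Sigma|^{(s-1)|x|}d_G(x)$.
\end{definition}

\begin{definition}
For $h\in\Z^+$, the \emph{$h$-head finite-state predimension} and \emph{strong predimension} of $S\in\Sigma^\omega$ are
\begin{align*}
\dimFS{(h)}(S)&=\inf\Big\{s>0\;\Big|\;\limsup_{n\to\infty}d_G^{(s)}(S[0:n])=\infty\text{ for some $h$-FSG }G\Big\},\\
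\DimFS{(h)}(S)&=\inf\Big\{s>0\;\Big|\;\liminf_{n\to\infty}d_G^{(s)}(S[0:n])=\infty\text{ for some $h$-FSG }G\Big\}.
\end{align*}
The infima of these quantities over $h$ are $\dimFS{\mh}(S)$ and $\DimFS{\mh}(S)$.
\end{definition}

To compare gamblers with compressors, we use the standard restatement of dimension in terms of \emph{log-loss} (see~\cite{Hitchcock}). The log-loss of $G$ on $x$ is
\[L_G(x)=\sum_{j<|x|}-\log\beta(q(x[0:j]))(x[j])\in[0,\infty].\]

\begin{lemma}\label{lem:loss}
For all $h\in\Z^+$ and $S\in\Sigma^\omega$, with $G$ ranging over the $h$-FSGs,
\[\dimFS{(h)}(S)=\inf_G\liminf_{n\to\infty}\frac{L_G(S[0:n])}{n\log|\Sigma|}\qquad\text{and}\qquad\DimFS{(h)}(S)=\inf_G\limsup_{n\to\infty}\frac{L_G(S[0:n])}{n\log|\Sigma|}.\]
\end{lemma}

\begin{proof}
Fix $G$ and call the displayed fraction $r_n$. Then $d_G^{(s)}(S[0:n])=c_0|\Sigma|^{n(s-r_n)}$. The limit superior of this expression is $\infty$ if $s>\liminf r_n$ and is 0 if $s<\liminf r_n$. Its limit inferior is $\infty$ if $s>\limsup r_n$ and is 0 if $s<\limsup r_n$. Now take infima over $s$ and $G$.
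\end{proof}

\section{From Compressor to Gambler}\label{sec:c2g}

We begin with the lookahead machine, which Section~\ref{sec:g2c} will also use. Given an $h$-head machine $M$ and $k\in\Z^+$, let $\F$ be the finite set of all functions from $\Sigma^{\leq k}$ to $Q$. The \emph{table} of a string $x$ is the function $F_x\in\F$ defined by
\[F_x(w)=q(xw).\]

\begin{construction}\label{const:lookahead}
Given $M$ and $k$, we define an $h$-head machine $M_k$ with state sets $T'$ and $Q'$.

\paragraph{Head movements.}
For each trailing head $i$, let
\[\pi_i'(n)=\min\{n,\pi_i(n+k)\}\qquad\text{and}\qquad e_i(n)=\pi_i(n+k)-\pi_i'(n)=\max\{0,\pi_i(n+k)-n\}.\]
Since $\pi_i$ grows by 0 or 1 in each step, so does $\pi_i'$, and $e_i$ is nonincreasing with values in $\{0,\ldots,k\}$. Fix $N$ such that every $e_i$ is constant from time $N$ on. Let $T'=T\times\{0,\ldots,N\}$, with initial state $(t_k,0)$, transitions $(t,j)\mapsto(\delta_T(t),\min\{j+1,N\})$, and movements
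\[\mu_i'(t,j)=\begin{cases}\pi_i'(j+1)-\pi_i'(j)&\text{if }j<N,\\ \mu_i(t)&\text{if }j=N.\end{cases}\]
We have $\pi_i'(0)=0$, and $\pi_i'(n+1)-\pi_i'(n)=\mu_i(t_{n+k})$ for $n\geq N$. Thus trailing head $i$ of $M_k$ is at position $\pi_i'(n)$ at every time $n$.

\paragraph{$Q'$-state transitions.}
Let $Q'=\F\times\{0,\ldots,N\}$, with initial state $(F_\lambda,0)$. When its heads read $(b_1,\ldots,b_{h-1},a)$, the machine passes from $(F,j)$ to $(F',\min\{j+1,N\})$, where
\[F'(w)=\begin{cases}F(aw)&\text{if }|w|<k,\\ \delta_Q\big(F(a\,w[0:k-1]),\,(\sigma_1,\ldots,\sigma_{h-1},w[k-1])\big)&\text{if }|w|=k.\end{cases}\]
Here $\sigma_i=b_i$ if $e_i(j)=0$, and $\sigma_i=w[e_i(j)-1]$ otherwise.
\end{construction}

\begin{lemma}\label{lem:lookahead}
In Construction~\ref{const:lookahead}, the $Q'$-state reached by $M_k$ on each $x\in\Sigma^*$ is $(F_x,\min\{|x|,N\})$.
\end{lemma}

\begin{proof}
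This holds for $x=\lambda$. Assume it for a string $x$ of length $n$, and let $a$ be the next symbol. Then $F=F_x$ and $e_i(j)=e_i(n)$, and we must show that $F'(w)=q(xaw)$. This is immediate when $|w|<k$.

When $|w|=k$, apply~\eqref{eq:run} to the string $y=xaw$, which has length $n+k+1$. It suffices to check that $y[\pi_i(n+k)]=\sigma_i$. If $e_i(n)=0$, then $\pi_i(n+k)=\pi_i'(n)$, and the symbol there is $b_i$. Otherwise $\pi_i(n+k)=n+e_i(n)$, and the symbol there is $w[e_i(n)-1]$, because $w$ starts at position $n+1$ of $y$.
\end{proof}

\begin{construction}\label{const:gambler}
Let $C=(M,\nu)$ be an information-lossless $h$-FSC, and let $\theta\in(0,1)$ be rational. Let $B=\max_{q,a}|\nu(q,a)|$, and choose $k\in\Z^+$ so that $\theta^k|Q|(kB+1)\leq 1$. Define
\[m(x)=\theta^{|x|}2^{-|C(x)|}\qquad\text{and}\qquad W(x)=\sum_{w\in\Sigma^{<k}}m(xw).\]
The $h$-FSG $G$ has machine $M_k$ and initial capital 1.

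\paragraph{Betting function.}
After reading $x$, the gambler assigns to each symbol $a$ the probability
\begin{equation}\label{eq:bet}
\frac{W(xa)}{\sum_{b\in\Sigma}W(xb)}.
\end{equation}
To see that this is a legal betting function, divide the numerator and denominator by $m(x)$. Both become sums of terms
\[\frac{m(xv)}{m(x)}=\prod_{j<|v|}\theta\,2^{-|\nu(F_x(v[0:j]),\,v[j])|}\]
with $|v|\leq k$, and these are positive rationals determined by $F_x$. By Lemma~\ref{lem:lookahead}, the bet therefore depends only on the current $Q'$-state. In unreachable states, $G$ bets uniformly.
\end{construction}

\begin{lemma}\label{lem:gambler}
In Construction~\ref{const:gambler}, for all $x\in\Sigma^*$,
\[L_G(x)\leq|C(x)|+|x|\log(1/\theta)+\log W(\lambda).\]
\end{lemma}

\begin{proof}
Fix $x$. The strings $xw$ with $w\in\Sigma^k$ all lead to the same $T$-state, and each output $C(xw)$ extends $C(x)$ by at most $kB$ bits. Since $C$ is information-lossless, at most $|Q|2^j$ of these strings extend it by exactly $j$ bits. Hence
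\[\sum_{w\in\Sigma^k}m(xw)\leq m(x)\,\theta^k\sum_{j=0}^{kB}|Q|2^j2^{-j}\leq m(x),\]
by the choice of $k$. It follows that, for every $x$,
\[\sum_{b\in\Sigma}W(xb)=\sum_{1\leq|w|\leq k}m(xw)=W(x)-m(x)+\sum_{w\in\Sigma^k}m(xw)\leq W(x).\]
So the bet~\eqref{eq:bet} is always at least $W(xa)/W(x)$. Multiplying these bounds along the prefixes of $x$ gives
\[2^{-L_G(x)}\geq\frac{W(x)}{W(\lambda)}\geq\frac{m(x)}{W(\lambda)},\]
and taking logarithms proves the lemma.
\end{proof}

\section{From Gambler to Compressor}\label{sec:g2c}

We use Kraft's theorem~\cite[Theorem~5.2.1]{CovTho06}: if finitely many positive integers $\ell(w)$ satisfy $\sum_w2^{-\ell(w)}\leq 1$, then there are binary strings $E(w)$ with $|E(w)|=\ell(w)$ that form a \emph{prefix code}, meaning that $E(w)$ is not a prefix of $E(w')$ when $w\neq w'$.

\begin{construction}\label{const:compressor}
Given an $h$-FSG $G=(M,\beta,c_0)$ and $k\in\Z^+$, we define an $h$-FSC $C$.

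\paragraph{Codes.}
Each $F\in\F$ determines a probability distribution
\[P_F(w)=\prod_{j<k}\beta(F(w[0:j]))(w[j])\]
on $\Sigma^k$. Applying Kraft's theorem to the average of $P_F$ and the uniform distribution, fix a prefix code $E_F$ on $\Sigma^k$ with
\begin{equation}\label{eq:code}
1\leq|E_F(w)|=\left\lceil-\log\frac{P_F(w)+|\Sigma|^{-k}}{2}\right\rceil\leq 2-\log P_F(w).
\end{equation}

\paragraph{Transitions and output function.}
The compressor runs $M_k$ with two more components in its $Q'$-state: a saved table $H\in\F$, initially $F_\lambda$, and a buffer $z\in\Sigma^{<k}$, initially $\lambda$. Suppose that the leading head reads $a$.
\begin{itemize}
\item If $|za|<k$, then $C$ outputs $\lambda$, keeps $H$, and replaces $z$ by $za$.
\item If $|za|=k$, then $C$ outputs $E_H(za)$, empties the buffer, and replaces $H$ by the new table that $M_k$ computes in this step.
\end{itemize}
\end{construction}

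\begin{lemma}\label{lem:compressor}
In Construction~\ref{const:compressor}, $C$ is information-lossless and, for all $x\in\Sigma^*$,
\[|C(x)|\leq L_G(x)+2|x|/k.\]
\end{lemma}

\begin{proof}
Write $x=w_0\cdots w_{r-1}z$, where $|w_j|=k$ and $|z|<k$, and let $H_j$ be the table of $w_0\cdots w_{j-1}$. By Lemma~\ref{lem:lookahead},
\[C(x)=E_{H_0}(w_0)\cdots E_{H_{r-1}}(w_{r-1}).\]
This string can be decoded from left to right. The blocks already recovered determine $H_j$, and the prefix code $E_{H_j}$ then determines $w_j$. Codewords are nonempty, so the output is exhausted exactly when all $r$ blocks have been recovered. The final state contains $z$, so $C$ is information-lossless.

The quantity $-\log P_{H_j}(w_j)$ is the sum of the terms of $L_G(x)$ that come from the block $w_j$, and the terms that come from $z$ are nonnegative. Summing~\eqref{eq:code} over the blocks gives $|C(x)|\leq L_G(x)+2r$, and $r\leq|x|/k$.
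\end{proof}

\section{Main Theorem}\label{sec:main}

\begin{theorem}[N.~Lutz~\cite{MFSC}]\label{thm:main}
For all $h\in\Z^+$ and $S\in\Sigma^\omega$,
\[\dimFS{(h)}(S)=\rhoFS{(h)}(S)\qquad\text{and}\qquad\DimFS{(h)}(S)=\RFS{(h)}(S).\]
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. For each information-lossless $h$-FSC $C$, Lemma~\ref{lem:gambler} with a rational $\theta\in[2^{-\varepsilon},1)$ gives an $h$-FSG $G$ and a constant $c$ such that, for all $n$,
\[L_G(S[0:n])\leq|C(S[0:n])|+\varepsilon n+c.\]
For each $h$-FSG $G$, Lemma~\ref{lem:compressor} with $k\geq 2/\varepsilon$ gives an information-lossless $h$-FSC $C$ such that, for all $n$,
\[|C(S[0:n])|\leq L_G(S[0:n])+\varepsilon n.\]
Divide both inequalities by $n\log|\Sigma|$, take limits inferior, and then take infima. By Definition~\ref{def:ratios} and Lemma~\ref{lem:loss}, each of $\dimFS{(h)}(S)$ and $\rhoFS{(h)}(S)$ is at most the other plus $\varepsilon$. Limits superior give the same conclusion for $\DimFS{(h)}(S)$ and $\RFS{(h)}(S)$. Since $\varepsilon$ was arbitrary, the theorem follows.
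\end{proof}

Taking infima over $h$ recovers the characterization of the multihead dimensions.

\begin{corollary}[N.~Lutz~\cite{MFSC}]
For all $S\in\Sigma^\omega$,
\[\dimFS{\mh}(S)=\rhoFS{\mh}(S)\qquad\text{and}\qquad\DimFS{\mh}(S)=\RFS{\mh}(S).\]
\end{corollary}

\end{document}
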